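# Tight Complexity Bounds for Three Cores of $k$-Prize Weighted Voting Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a $k$-Prize Weighted Voting Game, coalitions are ranked by weight and rewarded according to rank. Lee et al. (AAMAS 2023) defined four deviation concepts for these games. They showed that the existence of a deviation from a given outcome is in $\Sigma_2^P$ and that core non-emptiness is in $\Sigma_3^P$, and they conjectured that these bounds are tight. We prove the conjecture for single-coalition, multi-coalition and weak multi-coalition deviations, when numbers are written in binary and $k$ is part of the input. Hardness holds even if no two coalitions have the same weight. For the fourth concept, which allows transfers between coalitions, we identify the only payoff vector that can be stable. This puts core non-emptiness in $\Pi_2^P$, so the conjectured $\Sigma_3^P$-completeness fails there unless the polynomial hierarchy collapses.

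## 1 Introduction

In a classical weighted voting game, a coalition wins by reaching a fixed quota. Lee et al. [8] replaced the quota with a contest: there are $k$ prizes, and the $j$-th heaviest coalition receives the $j$-th prize. What a group of deviators can earn then depends on how the other players regroup. Assuming that the others regroup as harmfully as possible, Lee et al. obtained four deviation concepts, called SCD, MCD, wMCD and MCDT, each with its own core.

When all prizes are equal, they characterised the games with a non-empty core and showed that the stable payoff vector is unique. For general prizes they left a wide gap. Deciding whether an outcome admits a deviation was shown to be in $\Sigma_2^P$, and NP-hard for the first three concepts. Core non-emptiness was placed in $\Sigma_3^P$, with no lower bound. They asked for matching lower bounds, and we know of no later progress on this question.

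We close the gap for SCD, MCD and wMCD, with binary numbers and unrestricted $k$. For MCDT we extend the uniqueness of the stable payoff vector to arbitrary prizes, which lowers the upper bound for core non-emptiness. The exact complexity of the two MCDT problems remains open.

| Problem | Concept | Lee et al. [8] | This paper |
|---|---|---|---|
| Is there a deviation? | SCD, MCD, wMCD | NP-hard, in $\Sigma_2^P$ | $\Sigma_2^P$-complete |
| Is the core non-empty? | SCD, MCD, wMCD | in $\Sigma_3^P$ | $\Sigma_3^P$-complete |
| Is the core non-empty? | MCDT | in $\Sigma_3^P$ | in $\Pi_2^P$ |

Sections 2 and 3 recall the model and the deviation concepts. Section 4 treats the MCDT-core, and Section 5 contains the completeness results. We discuss related work in Section 6 and conclude in Section 7. The reduction for wMCD is in Appendix A.

## 2 Preliminaries

All definitions in this section and the next are from [8].

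**Definition 2.1 ($k$-WVG).** A *game* consists of players $N=\{1,\dots,n\}$ with positive rational weights $w_i$, positive rational prizes $p_1\ge\dots\ge p_k$ with $k\le n$, and a strict total order $\succ$ on $2^N$. The order is decidable in polynomial time and puts heavier sets above lighter ones.

We set $p_j=0$ for $j>k$. For a vector $x$ we write $x(C)=\sum_{i\in C}x_i$. A coalition $C$ has *rank* $j$ in a partition $\pi$ of $N$ if exactly $j-1$ coalitions of $\pi$ are above it. It then wins $v(C,\pi)=p_j$. Players are compared by comparing their singletons.

**Definition 2.2 (Outcome).** An *outcome* is a partition $\pi$ of $N$ together with a vector $x\ge0$ such that $x(C)=v(C,\pi)$ for all $C\in\pi$.

## 3 Deviation and Stability Concepts

Let $\pi_D$ be a partition of a non-empty set $D\subseteq N$. The players outside $D$ are *residual*. A *response* is a partition $\pi'\supseteq\pi_D$ of $N$. Relative to an outcome $(\pi,x)$, the *gain* of a coalition $C\in\pi'$ is $v(C,\pi')-x(C)$.

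**Definition 3.1 (Deviations).** The partition $\pi_D$ is

- a *multi-coalition deviation* (MCD) if, under every response, all its coalitions have positive gain;
- a *single-coalition deviation* (SCD) if it is an MCD with one coalition;
- a *weak multi-coalition deviation* (wMCD) if, under every response, all its coalitions have non-negative gain and at least one has positive gain;
- a *multi-coalition deviation with transfer* (MCDT) if, under every response, the gains of its coalitions have a positive sum.

**Definition 3.2 (Core).** An outcome is *$\theta$-stable* if it admits no deviation of type $\theta$. The *$\theta$-core* is the set of $\theta$-stable outcomes.

The cores are nested:
$$\text{MCDT-core}\subseteq\text{wMCD-core}\subseteq\text{MCD-core}\subseteq\text{SCD-core}.$$

## 4 Characterising stability

Label the players so that $\{1\}\succ\dots\succ\{n\}$. In the *singleton outcome*, every player $i$ stands alone and receives $p_i$.

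**Theorem 4.1.** *In every game, each MCDT-stable outcome has $x_i=p_i$ for all $i$. The MCDT-core is non-empty if and only if the singleton outcome is MCDT-stable.*

*Proof.* Let $P=\sum_jp_j$, and let $(\pi,x)$ be MCDT-stable. By splitting into singletons, the set $N$ wins $P$. Hence $x(N)=P$.

If $N\setminus\{i\}$ splits into singletons, there is only one response, and the deviators win $P-p_i$. Hence $x(N\setminus\{i\})\ge P-p_i$, that is, $x_i\le p_i$. Summing over $i$ forces equality throughout. The second claim follows because stability depends only on $x$. ∎

## 5 Computational complexity

We consider two problems from [8], with all numbers written in binary.

> **∃-θ.** *Given:* a game and an outcome. *Question:* Does the outcome admit a deviation of type $\theta$?
>
> **Non-Empty-θ-Core.** *Given:* a game. *Question:* Does it have a $\theta$-stable outcome?

**Complexity upper bounds:** For all four concepts, ∃-θ is in $\Sigma_2^P$ and Non-Empty-θ-Core is in $\Sigma_3^P$ [8]. Theorem 4.1 improves one of these bounds.

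**Corollary 5.1.** *Non-Empty-MCDT-Core is in $\Pi_2^P$. Hence it is not $\Sigma_3^P$-hard unless the polynomial hierarchy collapses to its second level.*

For the other three concepts, the $\Sigma_3^P$ bound requires a stable outcome of polynomial length whenever the core is non-empty. We record why one exists. For fixed $\pi$, whether $(\pi,x)$ is a stable outcome depends only on the signs of the numbers $x(C)-p$, where $C\subseteq N$ and $p\in\{0,p_1,\dots,p_k\}$. The sign pattern of an outcome defines the relative interior of a polytope whose vertices have polynomial length. The barycentre of a maximal affinely independent set of vertices has polynomial length and the same pattern.

**Complexity lower bounds:** Our main result is the following.

**Theorem 5.2.** *For $\theta\in\{\mathrm{SCD},\mathrm{MCD},\mathrm{wMCD}\}$, ∃-θ is $\Sigma_2^P$-complete and Non-Empty-θ-Core is $\Sigma_3^P$-complete. Hardness holds even for games in which distinct coalitions have distinct weights.*

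We reduce from the $\Sigma_3^P$-complete problem of evaluating $\exists a\,\forall b\,\exists c\ \varphi(a,b,c)$, where $\varphi$ is in 3-CNF [11, 13]. The blocks $a$ and $b$ are assumed non-empty. Call $a$ a *witness* if $\forall b\,\exists c\ \varphi(a,b,c)$ holds.

We may assume that the bitwise complement $\bar a$ of a witness is again a witness. To arrange this, replace each $a_i$ by $a_i\oplus a_0$ for a new variable $a_0$, and restore 3-CNF using extra $c$-variables.

In our games the outcome will choose $a$, the deviators $b$, and the residual players $c$. We first translate the formula into numbers.

**The items.** Write $(a,b)=(z_1,\dots,z_r)$. A clause holds exactly when its three literals and two new slack bits can sum to 3. Add the slack bits to $c$ and combine these equations as base-10 digits. This gives integers such that $\exists c\ \varphi(a,b,c)$ is equivalent to the solvability in bits $c_j$ of
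$$\sum_i\alpha_iz_i+\sum_j\beta_jc_j=t.\tag{1}$$
Put $\mu=10\,(r+|t|+\sum|\alpha_i|+\sum|\beta_j|)$ and $A_i=100^i\mu$.

We build a set $J$ of *items* with sizes $s(i)$. One item, $o$, has size $\mu$. The others lie on *levels*, each with a *key* $K$ and an *offset* $f$.

- A *short* level has two items, of sizes $K\pm f$. There is one with $f=A_i$ for each $i$, and one with $f=\beta_j$ for each $j$. There is also a short *top level* with $f=f_0=2t-\sum\beta_j+\sum A_i$.
- Each variable $z_i$ has a *long* level with four items, of sizes $K+f_i,\ K-f_i,\ K,\ K$, where $f_i=2(A_i+\alpha_i)$.

The keys $100A_r,100^2A_r,\dots$ are given first to the short levels other than the top level, then to the levels of $b$, and last to the levels of $a$. Let $K^*$ be the largest of these keys.

Let $E$ and $U$ be the sets of items on the levels of $a$ and $b$, respectively. Put
$$m=|E|/2,\qquad \sigma_E=s(E)/2,\qquad \sigma=\sigma_E+s(U)/2+\mu,\qquad\kappa=3\sigma_E .$$
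The top key $K_0$ is $\sigma+\kappa$ minus the sum of the other keys. This choice gives $s(J)=3\sigma+2\kappa$.

We use the following estimates.

- $K_0\ge6K^*$, $\sigma\le2.1K^*$ and $m\le\mu$.
- The keys below any key $K\ne K_0$ sum to less than $K/99$.
- The absolute offsets of all items, together with $\mu$, sum to less than $0.09K$ for every key $K$.

The sets $E(a)\subseteq E$ and $U(b)\subseteq U$ take from the level of $z_i$ the pair $K\pm f_i$ if $z_i=0$, and the pair $K,K$ if $z_i=1$. Thus $s(E(a))=\sigma_E$ and $E\setminus E(a)=E(\bar a)$. Put $X(a,b)=E(a)\cup U(b)\cup\{o\}$.

Call $X\subseteq J$ *beatable* if $J\setminus X$ splits into two parts, each of size at least $s(X)+\kappa$.

**Lemma 5.3.**

1. *$X$ is beatable if $s(X)<\sigma$, and is not beatable if $s(X)>\sigma$.*
2. *The sets of size $\sigma$ are exactly the sets $X(a,b)$. Such a set is beatable if and only if $\exists c\ \varphi(a,b,c)$.*
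3. *Let $F\subseteq J$ with $|F|\le m$. Either $F=E(a)$ for some $a$, or $|s(F)-\sigma_E|\ge2\mu$. If $\sigma_E\le s(F)\le\sigma$, then $F$ consists of two items from each level of $E$.*

*Proof.* If $s(X)>\sigma$, the remaining items are too small in total. So let $\delta=\sigma-s(X)\ge0$. Then $X$ is beatable exactly when $J\setminus X$ has a split whose *discrepancy*, the difference between the sizes of its parts, is at most $3\delta$. Note that $X$ contains no top-level item.

Give long levels quota 2 and short levels quota 0. Suppose that the number of items of $X$ on some level differs from its quota, and let $K$ be the largest key of such a level. Everything else affects $\delta$ by less than $0.2K$. So $X$ is below quota there, and $\delta\ge0.8K$.

On each higher level, put the two remaining items in different parts. Then add all other remaining items one by one to the smaller part. Each has size at most $1.1K$, so the final discrepancy is at most $1.1K\le3\delta$.

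Now suppose that $X$ meets every quota. Call a long level *mixed* if $X$ takes exactly one item of size $K$ from it. Consider the splits that separate the two remaining items of every level and put $K_0-f_0$ in the first part. The signed difference between the parts is
$$2\sum_iA_i(2e_i+h_i-1)+4\Big(\sum_i\alpha_ie_i+\sum_j\beta_jc_j-t\Big),\tag{2}$$
plus or minus $\mu$ if $o\notin X$. Here the split freely chooses $h_i\in\{\pm1\}$ and $c_j\in\{0,1\}$. It also chooses $e_i$, which is $0$ if $X$ takes $K\pm f_i$, is $\pm1$ if $X$ takes $K,K$, and is $\pm\frac12$ on a mixed level. The second term of (2) has absolute value at most $0.4\mu$.

On an unmixed level we can make $2e_i+h_i-1$ equal to 0, and on a mixed level equal to 1. There are three cases.

- Some level is mixed. If $i$ is the largest index of a mixed level, then $\delta\ge1.9A_i$, and we achieve discrepancy at most $2.1A_i$.
- No level is mixed and $o\notin X$. Then $\delta=\mu$, and we achieve discrepancy at most $1.4\mu$.
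- $X=X(a,b)$. Then $\delta=0$. A split of discrepancy zero must separate every remaining pair, since the highest unseparated pair would outweigh the rest. Expression (2) vanishes only if $2e_i+h_i=1$ for all $i$, which forces $e_i=z_i$. It can therefore be made to vanish exactly when (1) is solvable.

This proves claims 1 and 2.

For claim 3, a top-level item in $F$ gives $s(F)>\sigma+2\mu$. Otherwise, suppose that $F$ does not have exactly two items on some level of $E$, and let $K$ be the largest key of such a level. Then $|s(F)-\sigma_E|\ge0.8K$, whereas $\sigma-\sigma_E<0.1K$. In the remaining case, $F$ has two items on each level of $E$ and, as $|F|\le m$, no others. Then either $F=E(a)$ for some $a$, or a mixed level gives $|s(F)-\sigma_E|\ge1.9A_1$. ∎

**Conventions.** In both reductions $\varepsilon=1/(10^4\,n\,s(J))$, where $n$ is the number of players. The multiples of $\varepsilon$ in any one estimate then total less than $0.1$. We write $\lesssim$ for an inequality that holds up to this error.

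All weights that we specify are multiples of $\varepsilon/6$. Afterwards we add $2^{-i}\varepsilon/6$ to the weight of player $i$. This preserves all strict comparisons and removes all ties, so we calculate with the unperturbed weights.

A coalition is *secure* if it has rank 1 or 2 under every response. In both reductions $p_1=p_2$, so SCD-stability requires $x(C)\ge p_1$ for every secure $C$.

**Proposition 5.4.** *In polynomial time we can construct a game $G_1$ and, given $a$, an outcome $\omega_a$ of $G_1$, with the following properties. If $a$ is a witness, then $\omega_a$ is MCD-stable. If there is no witness, then the SCD-core of $G_1$ is empty.*

*Proof.* Let $d=100|J|^2$. The game has six *giants* of weight $4d$, and the following *small* players:

- each item $i\in E$, with weight $4+\varepsilon s(i)$;
- each item $i\in J\setminus E$, with weight $1+\varepsilon s(i)$;
- a player $e$, with weight $2+\varepsilon(\kappa-\frac12)$;
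- *dummies* of weight 1 and size 0.

The *coarse weight* of a small player is the integer part of its weight. The number of dummies is chosen so that the coarse weights sum to $3d$.

Put $q=d-1+\varepsilon(s(J)+\sigma+\frac12)$. The prizes are
$$p_1=p_2=3q,\quad p_3=4m+\varepsilon(\sigma_E+m),\quad p_4=4m+\varepsilon\sigma_E,\quad p_5=1+\varepsilon s(J),$$
followed by one prize $1+\varepsilon s(i)$ for each dummy and each item outside $E$, in decreasing order.

Call a set $Y$ of small players *strong* if $Y$ together with two giants is secure. Two coalitions above this one need two giants each. So $Y$ is strong unless the other small players split into two sets that are both above $Y$. There are enough dummies to adjust coarse weights freely, and we obtain three facts.

- If $Y$ has coarse weight above $d$, it is strong.
- If $Y$ has coarse weight below $d$, it is not strong.
- If $Y$ has coarse weight $d$ and $e\in Y$, it is strong exactly when $Y\cap J$ is not beatable.

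To define $\omega_a$, exchange $a$ and $\bar a$ if necessary so that $E(\bar a)\succ E(a)$. The giants form two triples and receive $q$ each. The sets $E(\bar a)$ and $E(a)$ are coalitions, whose members receive $4+\varepsilon(s(i)+1)$ and $4+\varepsilon s(i)$, respectively. Everyone else stands alone. Every small player receives at least its coarse weight, except $e$, who receives $p_5$.

*Suppose that $a$ is a witness*, and that $\pi_D$ is an MCD from $\omega_a$.

A deviating coalition with a giant is currently paid more than $p_3$, so it must have rank 1 or 2 under every response. Hence there are at most two such coalitions, each with at most two giants. None has exactly one giant, since the other five giants would then supply two heavier coalitions. The small part $Y$ of such a coalition has $x(Y)<q$. Its coarse weight is therefore at most $d$, and at most $d-1$ if $e\notin Y$.

Next consider deviating coalitions without giants. They have rank at least 3 when the residual players stand alone, so their coarse weight is at most $4m+1$. Each needs a prize greater than 1, and there are at most $|J|+5$ such prizes. Hence at least
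$$d-(4|J|+2)-(|J|+5)(4m+1)\ \ge\ (|J|+5)(4m+2)$$
dummies are residual. They can form $|J|+5$ coalitions of weight $4m+2$. So no deviating coalition is without giants.

If there are two deviating coalitions, the residual players have two giants and coarse weight at least $d+1$. Together they are above both, which is impossible.

So there is just one deviating coalition, and its small part $Y$ is strong. Then $Y$ has coarse weight $d$ and contains $e$. For $X=Y\cap J$, the inequality $x(Y)<q$ reads
$$s(X)+|X\cap E(\bar a)|\le\sigma .$$
By Lemma 5.3, either $s(X)<\sigma$ or $X=X(a,b)$ for some $b$. In both cases $X$ is beatable, a contradiction.

*Conversely, let $(\pi,x)$ be SCD-stable.* We find a witness.

Any three giants are secure, so they receive at least $3q$ in total. Suppose that $j\ge1$ giants lie outside the first two coalitions. Each receives at most $p_3\le q/2$. The three poorest giants then receive at most $2.4q+p_3$ if $j=1$, at most $1.5q+2p_3$ if $j=2$, and at most $3p_3$ if $j\ge3$. All these amounts are below $3q$. So all giants lie in the first two coalitions, each receives exactly $q$, and any small player in those coalitions receives nothing. Consequently,
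$$x(Y)\ge q>d-1\quad\text{for every strong }Y.\tag{3}$$

Let $H$ be the union of the coalitions of ranks 3 and 4. Small players outside $H$ receive at most $p_5$, and at most $8m$ members of $H$ receive more than 1. So at least $d+1$ dummies receive at most $p_5$. An item of $E$ outside $H$, with $d-3$ of these dummies, would form a strong set with $x(Y)\lesssim d-2$. Hence $E\subseteq H$.

Suppose that a small player outside $E$ lies in one of the first four coalitions, or that two such players share a coalition. Take a set $Y$ of coarse weight $d$ containing $J$, $e$ and the players in question. It is strong. The $d-8m-1$ members of $Y\setminus E$ meet at most $d-8m-2$ coalitions of rank 5 or more. So $x(Y)\lesssim d-2$, contrary to (3).

Thus $H=E$, and all other small players stand alone and are paid as in $\omega_a$. If one coalition in $H$ had $m+1$ items, these and $d-4m-3$ dummies would form a strong set with $x(Y)\lesssim d-3$. So both coalitions have $m$ items.

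For $X\subseteq J$, let $Y(X)$ consist of $X$, $e$ and enough dummies to reach coarse weight $d$. Let $F$ be the coalition of rank 3, so that $s(F)\ge\sigma_E$.

If $s(F)>\sigma_E$, then $s(F)\ge\sigma_E+2\mu$ by Lemma 5.3(3). For any $b$, the set $X=F\cup U(b)$ has size above $\sigma$, so $Y(X)$ is strong. But
$$x(Y(X))=d-1+\varepsilon(s(J)+\sigma+m-\mu)<q,$$
contrary to (3).

Hence $s(F)=\sigma_E$, and the coalition of rank 4 is $E(a)$ for some $a$. For every $b$ we have $x(Y(X(a,b)))=q-\varepsilon/2$. By (3), $X(a,b)$ is beatable. So $a$ is a witness. ∎

Weak deviations need a different game, because players who are merely indifferent can now join the deviators. Appendix A proves the following.

**Proposition 5.5.** *In polynomial time we can construct a game $G_2$ and, given $a$, an outcome $\omega_a$ of $G_2$, with the following properties. If $a$ is a witness, then $\omega_a$ is wMCD-stable. If there is no witness, then the wMCD-core of $G_2$ is empty.*

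*Proof of Theorem 5.2.* Membership was discussed above. Since the cores are nested, Propositions 5.4 and 5.5 give $\Sigma_3^P$-hardness of the three non-emptiness problems.

For ∃-θ, take an instance $\forall b\,\exists c\ \varphi(b,c)$ of the standard $\Pi_2^P$-complete problem [11, 13], and add an unused variable $a$. If the formula is true, then $\omega_0$ is $\theta$-stable in the appropriate game. If it is false, then the $\theta$-core is empty, so $\omega_0$ admits a deviation. ∎

## 6 Related Work

**$k$-Prize Weighted Voting Games.** The model, the decision problems and the $\Sigma_2^P$ and $\Sigma_3^P$ upper bounds are due to Lee et al. [8]. Their NP-hardness reductions start from Partition and use specially chosen tie-breaking orders. The SCD-core is an instance of the $\alpha$-core of Aumann and Peleg [1]. Piccione and Razin [10] studied an earlier model in which coalitions are ranked by power.

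**Complexity of cores.** For quota-based weighted voting games with coalition structures, core non-emptiness is NP-hard [4] and lies in $\Delta_2^P$ [5]. For additive hedonic games it is $\Sigma_2^P$-complete [12, 9]. In our setting the response of the residual players supplies a further quantifier.

**Techniques.** Encoding constraints in the digits of numbers goes back to Karp [7]. Subset-sum problems with alternating quantifiers are a known source of hardness in the polynomial hierarchy [2, 3, 6]. Lemma 5.3 builds on these ideas and also controls the sets that fall short of the target, since deviators may choose such sets. The averaging in Appendix A is in the spirit of the Bondareva–Shapley balancedness condition.

## 7 Conclusions

For SCD, MCD and wMCD, the upper bounds of Lee et al. are tight, independently of tie-breaking. For MCDT there is only one candidate payoff vector, and core non-emptiness drops to $\Pi_2^P$. We have not determined the exact complexity of the MCDT problems. Our reductions use binary numbers and a growing number of prizes, so the cases of unary input and of fixed $k$ also remain to be classified.

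## A Supplementary Material: Proof of Proposition 5.5

The game has two devices. Many light singletons, the *sentries*, neutralise deviations by several coalitions. Three heavy players, the *guards*, force a stable outcome to collect a set $E(a)$ in its third coalition.

### A.1 Construction

Put
$$\Delta=100|J|,\quad B=100\Delta^2,\quad T=100B,\quad M=2T,\quad L=12BT,$$
$$L'=L+9\Delta-4m,\quad S=4M+T^2+L',\quad k_0=T+6 .$$
These numbers are polynomial in $|J|$. Also $\Delta\ge200m$ and $L'\le0.13T^2\le0.13S$.

The players are:

- three *guards*, of weight $MB+m+\varepsilon(\sigma_E-\frac16)$;
- $9\Delta-3m$ *upper* players, of weight $B+1+\varepsilon s(i)$, namely the items together with dummies of size 0;
- $3S-3M-9\Delta+3m$ *plain* players, of weight $B$.

Upper and plain players are *unit* players. The *bulk* $u(C)$ of a set counts 1 for each unit player and $M$ for each guard. Its *bonus* $\eta(C)$ counts 1 for each upper player and $m$ for each guard. Thus $u(N)=3S$ and $\eta(N)=9\Delta$. Weights are compared first by bulk, then by bonus, and then by the $\varepsilon$-term. A coalition is *big* if its bulk is at least 2.

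The first $k_0$ prizes are
$$p_1=p_2=SB,\qquad p_3=MB+m+\varepsilon\sigma_E,$$
$$p_4=p_5=p_6=MB+m-\Delta-\tfrac{\varepsilon}{3}(\sigma+\tfrac12),\qquad p_7=\dots=p_{k_0}=TB .$$
Their sum is at most $(3S-L')B$. They are followed by $L'$ *minor* prizes, arranged in decreasing order:

- $B+1+\varepsilon s(i)$ for each upper player $i\notin E$;
- two prizes $B+1+2\varepsilon K$ for each level of $E$, where $K$ is its key;
- $B+1-\varepsilon j/L$ for $j=1,\dots,L$.

The following *security test* describes the relevant secure coalitions.

- If $u(C)>S$, or if $u(C)=S$ and $\eta(C)>3\Delta$, then $C$ is secure.
- If $u(C)<S$, or if $u(C)=S$ and $\eta(C)<3\Delta$, then $C$ is not secure.
- If $u(C)=S$, $\eta(C)=3\Delta$ and $C$ contains all guards, then $C$ is secure exactly when $C\cap J$ is not beatable.

In the first case $C$ has more than a third of the total weight. In the second, the other players split into two parts of bulk at least $S$, or into two parts of bulk $S$ and bonus at least $3\Delta$. In the third, two heavier coalitions must each have bulk $S$, bonus $3\Delta$ and total size above $s(C\cap J)+\kappa-\frac12$. Any split of the remaining items can be padded to this bulk and bonus with dummies and plain players.

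We now define $\omega_a$. The $L$ lowest plain players are the *sentries*, and the other plain players are *fillers*. The sentries, the guards and the upper players outside $E(a)$ stand alone. The set $E(a)$ and $M-m$ fillers form the coalition of rank 3. The remaining fillers form two coalitions of bulk $S$ and $T$ coalitions of bulk $T$.

Each filler receives $B$, and each $i\in E(a)$ receives $B+1+\varepsilon s(i)$. All prizes are claimed. Every upper player $i$ receives $B+1+\varepsilon s(i)$, except that the members of $E(\bar a)$ receive at least $\varepsilon$ more.

For any payoff vector $x$, write $y(C)=x(C)-B\,u(C)$.

### A.2 A witness gives a stable outcome

Let $a$ be a witness, and suppose that $\pi_D$ is a wMCD from $\omega_a$. Each guard has $y\ge-\Delta$, and every other player has $y\ge0$. Hence a big deviating coalition needs rank at most $k_0$. It needs rank at most 6 if its bulk exceeds $T$, and rank at most 2 if its bulk exceeds $M$.

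**Step 1: No sentry is a singleton of $\pi_D$.** Suppose that one is. Let $\pi'$ be the response in which all residual players stand alone.

The sentry prizes are strictly decreasing, so the rank of this sentry does not worsen. Only sentries can be below it, so their ranks do not worsen either. Thus every residual unit player wins at least $B+1-\varepsilon$.

A residual guard has rank at most 6. Indeed, a coalition above it that is not a single guard is deviating and is paid more than $p_4$. Such a coalition has rank at most 3.

So the losses of the residual players total less than $0.1$. The gains of all coalitions in $\pi'$ have sum at most zero. Therefore no coalition gains or loses more than $0.1$, and all prizes are claimed.

It follows that the first $k_0$ prizes go to big coalitions, and that the minor prizes go to unit singletons that are not fillers. There are $L'+m$ sentries and upper players, so at most $m$ of them lie in big coalitions. A big coalition without guards thus has $0\le y\lesssim m$, and its payoff is not within $0.1$ of $p_4$. So ranks 4, 5 and 6 are held by the three guards, each standing alone.

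The coalition of rank 3 is deviating, is heavier than a guard, and is paid at most $p_3$. It therefore has bulk $M$, exactly $m$ upper players, and no sentry. Its items have total size at least $\sigma_E$. The payoff bound forces total size exactly $\sigma_E$ and excludes all members of $E(\bar a)$. By Lemma 5.3(3), its items are exactly $E(a)$.

The minor prizes thus go to the same players as in $\omega_a$, and no residual player loses. This contradicts the strict gain of some deviating coalition.

**Step 2: Every deviating coalition has bulk above $M$.** Let $\pi_D$ have $j$ big coalitions and $g$ unit singletons. Let $\rho$ unit players be residual, and let $\nu$ sentries deviate. By Step 1 these sentries lie in big coalitions, and $\rho\ge L-\nu$.

If $g\ge1$, the residual unit players can form pairs, all of which are above the deviating singletons. Each such singleton needs a prize, so
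$$g+\rho/2\le L'+T+7.\tag{4}$$

Suppose first that some big deviating coalition has bulk at most $T$. The response that forms groups of $T+1$ unit players gives $j+\lfloor\rho/(T+1)\rfloor\le k_0$. Hence $\rho\le(k_0-j)T+3T$.

The $j$ big coalitions win at most $(3S-L')B-(k_0-j)TB$ in total. Their current payoff is at least $B$ times their bulk, plus $\nu$, minus $B$. So their bulk is at most $3S-L'-(k_0-j)T-\nu/B+1$. Residual guards have bulk at most $6T$. Counting all bulk gives
$$g\ge L'+\nu/B-9T-1\ge1 .$$
By (4), $\nu/B+\rho/2\le10T+8$. However, $\nu/B+\rho/2\ge L/B=12T$, a contradiction.

So every big deviating coalition has bulk above $T$. They hold only prizes among the first six, so their total bulk is at most $2S+4M+1$. Hence
$$g+\rho\ge S-7M-1=T^2+L'-6T-1 .$$
This is incompatible with (4), so $g=0$. The residual players can now form six coalitions of bulk $M+1$. This rules out deviating coalitions of bulk at most $M$.

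**Step 3: The remaining deviations.** By Step 2 there are at most two deviating coalitions, and each needs rank 1 or 2.

For every set $C$ we have $w(C)\lesssim x(C)+\Delta\cdot(\text{number of guards in }C)$. If there are two deviating coalitions, then $w(D)\lesssim2SB+3\Delta$. The lighter one has weight $\lesssim SB+\frac32\Delta$, while the residual players together have weight $\gtrsim SB+6\Delta$. The lighter one can thus be pushed to rank 3.

So $\pi_D=\{C\}$, where $C$ is secure and $x(C)<SB$. The security test gives $u(C)=S$ and $\eta(C)\ge3\Delta$. Since $y(C)<0$, the coalition contains all three guards and no sentry, and $\eta(C)=3\Delta$. For $X=C\cap J$, the inequality $y(C)<0$ then gives
$$s(X)+|X\cap E(\bar a)|\le\sigma .$$
As $a$ is a witness, Lemma 5.3 shows that $X$ is beatable. So $C$ is not secure, a contradiction.

### A.3 A stable outcome gives a witness

Let $(\pi,x)$ be wMCD-stable. Every secure coalition $C$ has $x(C)\ge SB$.

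We use the following *averaging* fact. If $3M\le v\le u(Z)-3M$, then some $Z'\subseteq Z$ has
$$u(Z')=v\quad\text{and}\quad y(Z')\le\frac{v}{u(Z)}\,y(Z).$$
To see this, include all guards of $Z$ together with probability $v/u(Z)$, and fill up to bulk $v$ with uniformly random unit players of $Z$. Every member of $Z$ is then included with probability $v/u(Z)$.

**Step 1: Approximate bulks.** Let $N_1$ be the set of unit players who win a minor prize as singletons, and let $N_0=N\setminus N_1$. Split $N_0$ into sets $Z_1,Z_2$, each of bulk at least $1.3S$.

Suppose that $y(Z)\ge-\gamma$ for every $Z\subseteq N_0$ of bulk at least $1.3S$. For any $Q\subseteq N_0$ we have $y(Z_1\cup Q)+y(Z_2\cup Q)=y(N_0)+y(Q)$. Applying this to $Q$ and to $N_0\setminus Q$ gives
$$-2\gamma-y(N_0)\le y(Q)\le2\gamma+2y(N_0).\tag{5}$$

Every set of bulk $S+1$ is secure and so has $y\ge-B$. By averaging, we may take $\gamma=3B$.

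Let $\ell$ be the number of big coalitions that win minor prizes. Then $u(N_0)\ge3S-L'+\ell$ and $x(N_0)\le(3S-L')B+\ell(B+2)$, so $y(N_0)\le2\ell$. The union of these $\ell$ coalitions has $y\le-\ell(B-2)$. Now (5) gives $\ell\le6$. Hence $y(N_0)\le12$, and $|y(Q)|<7B$ for all $Q\subseteq N_0$.

Define the *nominal bulk* to be $S$ for ranks 1–2, $M$ for ranks 3–6, $T$ for ranks 7 to $k_0$, 1 for the minor prizes, and 0 beyond them. Every coalition of $\pi$ has bulk within 8 of its nominal bulk.

**Step 2: Individual payoffs.** Let $i$ be a unit player in a coalition $Q$ of rank at most $k_0$. Let $i^-$ be the highest player below $i$ who stands alone in $\pi$. Replace $i$ by $i^-$ in $Q$, and let everyone except $i$ deviate to the resulting partition. If $i^-$ does not exist, simply remove $i$ from $Q$ and read $x_{i^-}$ as 0.

There is only one response. In it, $\{i\}$ takes the place of $\{i^-\}$, or comes last. The coalition $Q$ becomes lighter, but by Step 1 it stays within its group of ranks (1–2, 3–6, or 7 to $k_0$). No other deviating coalition loses. The prize of $Q$ is unchanged, except that it may fall by at most $\Delta+1$ if $Q$ had rank 3. Stability therefore gives
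$$x_i\le x_{i^-}\ \text{ if $Q$ does not have rank 3},\qquad x_i\le x_{i^-}+\Delta+1\ \text{ if it does.}\tag{6}$$
Hence every unit player outside the coalition of rank 3 has $y\lesssim1$, and every unit player has $y\le\Delta+3$.

**Step 3: Exact bulks.** Take any set of bulk $S-3\Delta-1$. Add $3\Delta+1$ unit players to it, using upper players as long as any remain. The result is secure, and the added players have $y\le4\Delta^2$ in total. So the original set has $y\ge-4\Delta^2$.

By averaging, (5) holds with $\gamma=16\Delta^2$. Thus $|y(Q)|\le32\Delta^2+24$ for all $Q\subseteq N_0$. As $B=100\Delta^2$, every coalition has exactly its nominal bulk. Counting bulk shows that there are exactly $k$ coalitions.

Let $H$ be the union of the coalitions of ranks 3–6, and let $Z=N_0\setminus H$. Then $y(Z)=0$, $u(Z)\ge2.8S$, and
$$y(H)=4m-3\Delta+\varepsilon(\sigma_E-\sigma-\tfrac12).$$

Call a set $W\supseteq H$ of bulk at most $6M$ a *seed* if every extension of $W$ to bulk $S$ by members of $Z$ is secure. We apply averaging to $Z\setminus W$, which has $y=-y(W\cap Z)$. The ratio $(S-u(W))/u(Z\setminus W)$ lies in $[\frac14,\frac12]$. So every seed satisfies
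$$y(W\setminus Z)+\lambda\,y(W\cap Z)\ge0\quad\text{for some }\lambda\in[\tfrac12,\tfrac34].\tag{7}$$

**Step 4: Every guard stands alone.** By Step 3, a guard either stands alone with rank 3–6 or lies in one of the first two coalitions. Suppose that some guard $h$ is of the second kind. Call a coalition of rank 3–6 without a guard a *swarm*. There are at least two swarms, so some swarm $Q_2$ wins $p_4$. Let $Q_1$ be the coalition of rank 3. No swarm has the unperturbed weight of a guard, so there are two cases.

- *$Q_1$ is a guard, or is a swarm above all guards.* Replace $h$ by $Q_2$ in its coalition. Let everyone deviate except $h$ and, if it is a guard, $Q_1$. Whether or not the residual guards merge, no deviating coalition's prize falls. Hence $x_h\le p_4$.
- *$Q_1$ is a swarm below all guards.* Then no guard stands alone, so two guards $h_1,h_2$ share a coalition. Replace them by $Q_1\cup Q_2$, and let everyone but these two guards deviate. Again no deviating coalition's prize falls. Hence $x_{h_1}+x_{h_2}\le p_3+p_4$.

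In both cases some guard in $Z$ has $y\le-\Delta/3$. Form a seed from $H$, this guard, and at most $3\Delta+1$ upper players outside $H$, chosen so that the bonus exceeds $3\Delta$. The left side of (7) is then $\lesssim4m+1-\Delta/6<0$, a contradiction.

So $H$ consists of the three guards and one swarm $Q$.

**Step 5: $Q$ has rank 3.** If $Z$ contained $3\Delta+1$ upper players, they and $H$ would form a seed. The left side of (7) would be $\lesssim4m-3\Delta+\frac34(3\Delta+1)<0$. So $Z$ has at most $3\Delta$ upper players, and the set $A$ of the $m+1$ highest players in $Q\cup N_1$ consists of upper players.

Suppose that $Q$ does not have rank 3. Then it is below all guards and wins $p_4$. Let $j=|A\setminus Q|$. Form $Q'$ from $Q$ by adding $A\setminus Q$ and removing the $j$ best-paid members of $Q\setminus A$, who become singletons. Let everyone deviate except the guard of rank 3. Since $Q'$ has bulk $M$ and bonus above $m$, it wins $p_3$.

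We have $y(Q\setminus A)\ge-2\Delta$. So the removed players together have $y\ge-2\Delta(m+1)/(M-m-1)\ge-1$. Therefore
$$y(Q')\le m-\Delta+1+2(m+1)<0,$$
and $Q'$ gains strictly.

The $j$ singletons absorbed into $Q'$ were above all removed players and above all other unit singletons. So no remaining singleton's rank worsens. Each removed player $i$ obtains a rank at least as good as the former rank of $i^-$, if that player exists. By (6), $i$ does not lose. All other deviating coalitions keep their prizes. This is a wMCD, a contradiction.

Thus $Q$ is above the guards, and $\eta(Q)\ge m$.

**Step 6: $\eta(Q)=m$, and $Z$ contains no upper player.** Let $W$ contain $H$, $J$, and an upper player of $Z$ if there is one. Add as few further upper players as are needed to reach $\eta(W)\ge3\Delta$. Since $J$ is not beatable, $W$ is a seed.

If $\eta(Q)>m$, then $W\setminus H$ has at most $3\Delta-4m-1$ members, and the left side of (7) is $\lesssim-1$. If $\eta(Q)=m$, then $W\setminus H$ has $3\Delta-4m$ members. If one of them lies in $Z$, the left side of (7) is $\lesssim-\frac14$. Both cases are impossible.

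**Step 7: The witness.** Put $F=Q\cap J$. Then $|F|\le m$, and $s(F)\ge\sigma_E$ because $Q$ is above the guards. All upper players outside $Q$ stand alone. They include at least $|J|-m$ items, and exactly $|J|-m$ minor prizes exceed $B+1$. So every dummy outside $Q$ receives at most $B+1$.

For $F\subseteq X\subseteq J$, let $W(X)$ consist of $H$, $X$ and enough dummies outside $Q$ to reach bonus $3\Delta$. This set is disjoint from $Z$, and $Z$ consists of plain players. So $W(X)$ is a seed unless $X$ is beatable. By (7),
$$y(W(X))<0\quad\Longrightarrow\quad X\text{ is beatable}.\tag{8}$$

We have $y(W(F))\le\varepsilon(\sigma_E-\sigma-\frac12)<0$. So $F$ is beatable, and $s(F)\le\sigma$. By Lemma 5.3(3), $F$ consists of two items from each level of $E$. Consequently every item $i\notin E$ receives $B+1+\varepsilon s(i)$.

For any $b$, the set $X=F\cup U(b)\cup\{o\}$ now has $y(W(X))\le-\varepsilon/2$. By (8), it is beatable. Its size is $s(F)+\sigma-\sigma_E$, so Lemma 5.3(1) forces $s(F)=\sigma_E$. Hence $F=E(a)$ for some $a$, and $X(a,b)$ is beatable for every $b$. By Lemma 5.3(2), $a$ is a witness. ∎
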